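# Excisive Hierarchical Clustering and Optimal Recovery of Density Cluster Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the axiomatic and statistical theories of hierarchical clustering are compatible. We construct a method that is excisive, linear scale preserving, monotone under injective dissimilarity reducing maps, and computable in polynomial time. It receives only a dissimilarity matrix, yet it recovers Hartigan's cluster tree of every continuous, compactly supported density, in every dimension and on every closed manifold. For Hölder densities whose exponent lies in $[\beta_0,1]$, with $\beta_0>0$ arbitrary, it attains the minimax rate in merge distortion without knowing the exponent or the dimension. The method is generated by an unbounded collection of multiscale representers and factors through single linkage. We also show that methods with bounded representers, and methods that use only the order of the dissimilarities, are inconsistent.

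## I. Introduction

Hierarchical clustering has two main theories. The axiomatic one, prompted by Kleinberg's impossibility theorem [2], asks how the output should respond when the input is rescaled, contracted or restricted [1], [3]–[7]. The statistical one asks that the output converge to the tree of high-density regions of the distribution that generated the data [8]–[14]. The two disagree at the outset. The axioms of Carlsson and Mémoli select single linkage [3], which Hartigan had shown to be inconsistent in dimension two and above [8].

To make room for density, Carlsson and Mémoli proposed requiring monotonicity only under *injective* maps [4]. They showed that the resulting excisive schemes, those that leave their own clusters intact when run on them again, include analogues of clique clustering and DBSCAN. This left a statistical question unanswered:

> Can a hierarchical method that obeys these axioms recover the density cluster tree, and if so, at what rate?

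The program is theirs, and this formulation of the question is ours. We know of no earlier method that is both consistent and compliant with the axioms. Robust single linkage is consistent [9]–[11], DBSCAN attains optimal rates [12] and can be tuned to the intrinsic dimension [14], and the methods of [13] are both stable and consistent. All of them rely on a neighborhood size or bandwidth chosen from the size of the whole sample, or from the whole sample itself. An excisive method must produce the same branch when the rest of the sample is discarded, so it cannot use that information. Scale preservation also rules out a built-in unit of length.

We answer the question affirmatively and show that the axioms cost nothing in the rate. Our tool is the idea of Carlsson, Mémoli, Ribeiro and Segarra [1] that an excisive, scale preserving method can be specified by *representers*, model networks whose rescaled copies are chained by single linkage. Any such specification satisfies the axioms, so the task becomes that of writing a statistical test into the representers. After fixing terminology (Section II), we show that bounded collections of representers cannot succeed (Section III). Section IV gives an unbounded collection and an algorithm for it. Section V proves consistency and the optimal rate.

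Several ingredients are borrowed. Core points go back to Wishart and to DBSCAN [15]. Comparing counts across scales follows the adaptive procedures of [16], and margins that depend on the scale appear in [17]. We bound chains of accidental clusters by a Peierls argument of the kind used in continuum percolation [18].

## II. Preliminaries

A network $N=(X,A_X)$ is a finite set with a symmetric dissimilarity that vanishes exactly on the diagonal. We write $\delta*N=(X,\delta A_X)$. A hierarchical method $\mathcal H$ assigns to $N$ an ultrametric $u_X$ on $X$. Its clusters at resolution $\delta$ are the classes of the relation $u_X\le\delta$, and $\mathcal C(x,y)$ denotes the smallest cluster containing $x$ and $y$. Single linkage $\mathcal H^{\rm SL}$ returns $u_X^{\rm SL}(x,y)$, the minimum over chains from $x$ to $y$ of the largest dissimilarity along the chain.

### A. Axioms

A map $\phi:X\to Y$ is *dissimilarity reducing* if $A_Y(\phi(x),\phi(x'))\le A_X(x,x')$ for all $x,x'$. We use the following requirements from [1] and [4].

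*(A1) Value.* On a two-node network, $u_X=A_X$.

*(A2) Injective transformation.* If $\phi$ is injective and dissimilarity reducing, then $u_Y(\phi(x),\phi(x'))\le u_X(x,x')$.

*(P1) Excisiveness.* Applied to the subnetwork on one of its own clusters, $\mathcal H$ returns the restriction of $u_X$.

*(P2) Linear scale preservation.* $\mathcal H(\alpha*N)=\alpha*\mathcal H(N)$ for all $\alpha>0$.

All four properties survive on asymmetric inputs if these are first symmetrized by taking the larger of the two dissimilarities, with (A1) read as in [1].

### B. Density cluster trees

Data lie in a complete geodesic metric space $(\mathcal M,\rho)$ with a Borel measure $\mathrm{vol}$. Closed $\rho$-balls are written $B(x,r)$. We observe a symmetric measurable dissimilarity $A$. We assume that, for an integer $D\ge1$ and constants $v,\kappa,r_0>0$,

$$
\Big|\frac{\mathrm{vol}\,B(x,r)}{v r^D}-1\Big|\le\kappa r\quad(r\le r_0),\qquad A\le\rho\le A(1+\kappa A). \tag{1}
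$$

This covers $\mathbb R^D$ with any norm and closed connected Riemannian manifolds. It also covers closed connected smooth submanifolds of Euclidean space observed through the ambient distance.

Let $f\le F$ be a continuous density that vanishes outside a compact set $Z$. Its modulus of continuity $w$ satisfies $w(jh)\le jw(h)$ for integers $j$. The input network is $(X_n,A)$, where $X_n$ consists of $n$ independent draws from $f$.

The *merge height* $m_f(x,y)$ is the supremum, over paths from $x$ to $y$, of the minimum of $f$ on the path. The *merge distortion* [10] of the output is

$$
\Delta_n=\max_{x\ne y\in X_n}\Big|\,m_f(x,y)-\min_{z\in\mathcal C(x,y)}f(z)\Big| .
$$

A method is *Hartigan consistent* for $f$ [8] if the following holds for any two components $E\ne E'$ of a level set $\{f\ge\lambda\}$ with $\lambda>0$. With probability tending to one, the smallest clusters containing $E\cap X_n$ and $E'\cap X_n$ are disjoint.

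We use the standard bounds for a binomial or Poisson variable $\xi$:

$$
\begin{aligned}
\mathbb P(\xi\le\mu-y)&\le e^{-y^2/(2\mu)} &&\text{if }\mathbb E\xi\ge\mu,\\
\mathbb P(\xi\ge\mu+y)&\le e^{-y^2/(2\mu+2y/3)} &&\text{if }\mathbb E\xi\le\mu .
\end{aligned} \tag{2}
$$

We also use the Mecke formula [18]. It expresses the expected number of tuples of distinct Poisson points with a given property as the integral, against the intensity, of the probability that the property holds once the tuple is inserted.

## III. Bounded and Ordinal Methods

Hartigan's percolation argument [8] extends well beyond single linkage.

**Theorem 1.** *Let $\mathcal H$ satisfy (A1)–(A2) and one of the following:*

*(a) there is $M\ge1$ such that $u_X\ge u_X^{\rm SL}/M$ on all networks;*

*(b) replacing $A_X$ by $\psi\circ A_X$ replaces $u_X$ by $\psi\circ u_X$, for every increasing bijection $\psi$ of $\mathbb R_+$.*

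*Then for each $D\ge2$, $\mathcal H$ is not Hartigan consistent for some Lipschitz density on $\mathbb R^D$.*

**Proof.** Choose $f$ with $f\ge f_{\min}>0$ on $[0,1]^D$, and with two level set components $E\supseteq[0,\frac13]\times[0,1]^{D-1}$ and $E'\supseteq[\frac23,1]\times[0,1]^{D-1}$. Divide the unit cube into $k^D$ cells, where $k=\lfloor(n/C)^{1/D}\rfloor$. Consider one $k\times k$ layer along the first two coordinates.

If occupied cells do not cross the layer from left to right, then it contains a self-avoiding path of $k$ empty cells that starts at the bottom, diagonal steps allowed. This has probability at most $k8^ke^{-kCf_{\min}}$, which tends to zero for large $C$.

Axioms (A1)–(A2) give $u_X\le A_X$, hence $u_X\le u_X^{\rm SL}$. So with probability tending to one, a cluster at resolution $\delta_0=2\sqrt D/k$ meets both $E$ and $E'$. If the smallest clusters containing $E\cap X_n$ and $E'\cap X_n$ are disjoint, both lie inside that cluster. Then

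$$
\text{a cluster at some resolution }\delta\le\delta_0\text{ contains }E\cap X_n\text{ and misses }E'. \tag{3}
$$

Take $M=1$ in case (b). Pack order $n$ disjoint balls of radius $2M\delta_0$ into $E$. Count those that hold exactly one sample point, lying within $M\delta_0/2$ of the center. This count has mean of order $n$ and changes by at most two when a point is moved. By McDiarmid's inequality it is positive with probability tending to one. The same holds in $E'$. We thus obtain $x\in E$ and $y\in E'$, each farther than $M\delta_0$ from all other sample points. Let $x'\neq x$ be another sample point of $E$.

In case (a), $u_X(x,x')>\delta_0$, contradicting (3). In case (b), let $\psi$ fix $[0,\delta_0]$ and send every larger dissimilarity of the sample above its diameter. Transposing $x$ and $y$ is then dissimilarity reducing from $(X_n,\psi\circ A)$ to $(X_n,A)$. Hence $u_X(y,x')\le\psi(u_X(x,x'))\le\delta$, again contradicting (3). ∎

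Condition (a) holds for any method generated by connected representers with dissimilarities at most $M$, which is the standing assumption in [1]. It also holds if (A2) is imposed on all dissimilarity reducing maps, since the method is then single linkage [1], [3]. A consistent method can therefore have neither of these features, and (P2) cannot be strengthened to (b).

## IV. Representability

Given a collection $\Omega$ of networks, define $\Lambda^\Omega_X(x,y)$ for $x\neq y$ as follows. It is the infimum of those $\delta$ for which some $\delta*\omega$, $\omega\in\Omega$, has an injective dissimilarity reducing map into $N$ whose image contains $x$ and $y$. Following [1], set

$$
\mathcal H^\Omega(N)=\mathcal H^{\rm SL}(X,\Lambda_X^\Omega).
$$

### A. Multiscale representers

Fix $\beta_0\in(0,1]$. Set $b_0=1$ and, for $d\ge1$,

$$
\theta_d=\frac{2\beta_0}{2\beta_0+d},\quad c_d=\Big\lceil\frac{800\cdot2^d}{\theta_d}\Big\rceil,\quad a_d=48\,d\,3^{c_d}b_{d-1},\quad b_d=100\cdot3^da_d,\quad q_d=(20a_d^d)^d .
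$$

These sequences increase, and $q_d\ge a_d\ge c_d\ge d$.

A *type* is a pair of integers $\tau=(d,q)$ with $d\geq 1$ and $q\ge q_d$. Put $K=2^q$ and $L=c_dq$, so that $L<K$. Each integer $j\in[L,K]$ is a *scale*, with radius and threshold

$$
r_j=a_dj^{1/d},\qquad 
t_j=\begin{cases} j-\frac12\sqrt{jL}, & j<K,\\[2pt] K+\frac12\sqrt{KL}, & j=K.\end{cases}
$$

Note that $t_j\ge j/2\ge q$. Given a network, a subset $S$ and a resolution $\delta$, we use three notions.

- A *thread* is a sequence of $q$ distinct nodes with $\sum_iA_X(y_i,y_{i+1})\le b_dq\delta$.
- A node $x\in S$ is a *$j$-core of $S$* if the set $\{y\in S:A_X(x,y)\le r_j\delta\}$ has at least $t_j$ elements and contains a thread.
- The graph $G_j(S,\delta)$ on $S$ joins each $j$-core $x$ to every $y\in S$ with $A_X(x,y)\le3r_j\delta$.

*(P3) Cohesion.* A set $S$ with $|S|\ge2$ is *$\tau$-cohesive at $\delta$* if $G_j(S,\delta)$ is connected at every scale $j$. It is *cohesive at $\delta$* if it is $\tau$-cohesive for some $\tau$, or if it is a pair with dissimilarity at most $\delta$.

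Let $\Omega$ consist of all networks that are cohesive at resolution $1$, and write $\mathcal H^*=\mathcal H^\Omega$.

To interpret (P3), regard $j$ as the expected count in a ball of radius $r_j\delta$ at the density level being tested. The top scale demands significantly more than that count, which guards against chance fluctuations. The lower scales demand that no smaller ball fall significantly short, which keeps a large ball from bridging a valley. Threads stop a low-dimensional type from fitting into high-dimensional data too early. All margins depend on $K$, and none depends on $n$.

**Proposition 1.** *The method $\mathcal H^*$ satisfies (A1), (A2), (P1) and (P2).*

**Proof.** Cohesion of $S$ depends only on the subnetwork on $S$. It persists when $\delta$ increases and when dissimilarities and $\delta$ are scaled together. It also passes to images under injective dissimilarity reducing maps, which send cores to cores and edges to edges.

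For each $S$, the resolutions at which it is cohesive are determined by finitely many non-strict inequalities and are bounded away from zero. Hence $\Lambda_X^\Omega(x,y)$ is the least $\delta$ at which a cohesive set contains $x$ and $y$, and it lies in $(0,A_X(x,y)]$. The clusters at $\delta$ are therefore obtained by chaining overlapping cohesive sets. This gives (A2) and (P2).

A $\tau$-cohesive set has more than $2^q$ nodes, which gives (A1). Finally, let $Y$ be a cluster at $\delta$. Every set that is cohesive at some $\delta'\le\delta$ and meets $Y$ is contained in $Y$. So $N$ and its subnetwork on $Y$ induce the same partition of $Y$ at every $\delta'\le\delta$, and at $\delta$ this partition has one block. This is (P1). ∎

### B. Implementation of $\mathcal H^*$

**Proposition 2.** *On $n$-node networks, $\mathcal H^*$ is computable with polynomially many arithmetic operations, root extractions and comparisons.*

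**Proof.** Only the $O(\log^2n)$ types with $d\le q\le\log_2n$ matter. Fix one of them.

The shortest sequence of $q$ distinct nodes in a given set is found by color coding [19]. For $q\le\log_2n$, one can construct in polynomial time a family of $q$-colorings such that each $q$-set receives distinct colors in one of them. For each coloring, dynamic programming over the $2^q$ sets of colors finds the shortest sequence with distinct colors. By trying the at most $n$ distinct balls around $x$, we obtain the least $\delta$ at which $x$ is a $j$-core of a given $S$. From these values we obtain the least $\delta$ at which $S$ is $\tau$-cohesive.

The union of overlapping $\tau$-cohesive sets is $\tau$-cohesive, so the maximal ones are disjoint. To find them at a given $\delta$, start from $\{X\}$ and repeatedly split a block $S$ into the components of a disconnected $G_j(S,\delta)$. No $\tau$-cohesive subset is ever cut, so the final nonsingleton blocks are the maximal sets.

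Begin with $\delta$ very large. Compute the smallest $\delta^*$ at which all current nonsingleton blocks are still $\tau$-cohesive, and resume splitting with strict inequalities at $\delta^*$. Every round splits a block, so there are at most $n$ rounds. This yields the maximal sets at all resolutions. Minimizing over types and pairs gives $\Lambda_X^\Omega$, to which we apply single linkage. ∎

## V. Consistency

The next theorem bounds the distortion of $\mathcal H^*$ in terms of a bandwidth that the method never sees.

**Theorem 2.** *Assume (1), and let $h=h_n\to0$ satisfy $nh^D\ge n^{\theta_D}$. There is a constant $C_1=C_1(\beta_0,D,v,\kappa,F)$ such that for all large $n$, with probability at least $1-n^{-2}$, the output of $\mathcal H^*$ satisfies*

$$
\Delta_n\le5\varepsilon,\qquad \varepsilon:=C_1\Big(w(h)+h+\sqrt{\tfrac{\log n}{nh^D}}\Big).
$$

*How large $n$ must be depends on $f$ only through $Z$, $F$ and an upper bound on $w$.*

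**Corollary 1.** *For every such $f$, the method $\mathcal H^*$ is Hartigan consistent and $\Delta_n\to0$ almost surely. If $w(h)\le Hh^\beta$ for some $\beta\in[\beta_0,1]$, then with probability at least $1-n^{-2}$,*

$$
\Delta_n=O\big((\log n/n)^{\beta/(2\beta+D)}\big).
$$

### A. Levels and resolutions

Write $c=c_D$, $\theta=\theta_D$ and $\bar L=c\log_2n$. A *level* is a positive multiple $\lambda\le F$ of $\varepsilon$. We take $C_1\ge\max\{60,F\}$. Then $15w(h)\le\varepsilon/4$, and there are at most $n$ levels because $h\ge1/n$.

Throughout, $n$ is large and $C$ denotes constants independent of $n$ and $\lambda$. In particular, balls of radius $r\le100h$ have volume within a factor two of $vr^D$, and $\rho\le2A$ whenever $A\le100h$.

Fix a level $\lambda$. Let

$$
\delta=\delta(\lambda)=a_D^{-1}(nv\lambda)^{-1/D},
$$

and let $J$ be the largest power of two not exceeding $nv\lambda h^D$. For large $C_1$,

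$$
n^{\theta/2}\le J\le n,\qquad R:=a_D\delta J^{1/D}\le h,\qquad \frac{J\varepsilon}{2\lambda}\ge\sqrt{J\bar L}. \tag{4}
$$

The first bound holds because $J\ge nv\varepsilon h^D/2\ge\frac12vC_1\sqrt{nh^D\log n}$. The last holds because $J\varepsilon^2/(4\lambda^2)\ge C_1^2v\log n/(8F)$.

Let $r\delta\le h$. Consider the ball of radius $r\delta$ around $x$, measured either by $\rho$ or by $A$. By (1) and for large $C_1$, the expected number of points in it, out of $n$ or $n-1$ draws, lies between

$$
\Big(\frac r{a_D}\Big)^D\,\frac{f(x)-\varepsilon/4}{\lambda}\quad\text{and}\quad\Big(\frac r{a_D}\Big)^D\,\frac{f(x)+\varepsilon/4}{\lambda}. \tag{5}
$$

Call a set $s$-separated if its pairwise distances exceed $s$. Comparing volumes shows that, for $s\le r\le20h$,

$$
\text{a ball of radius }r\text{ contains at most }4(2r/s+1)^D\text{ points of an }s\text{-separated set.} \tag{6}
$$

Fix a maximal $\delta$-separated subset $P$ of $Z$. Every point of $Z$ is within $\delta$ of $P$, and $|P|\le Cn$ by another volume comparison.

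### B. Connection

**Proposition 3.** *With probability at least $1-n^{-4}$, the following holds for every path $\Gamma$ on which $f\ge\lambda+\varepsilon$. The sample points within $2R$ of $\Gamma$ form a set that is cohesive at $\delta$, and every point of $\Gamma$ is within $R$ of one of them.*

**Proof.** We use the type $(D,q)$ with $2^q=J$. By (4) it exists for large $n$, and $400\cdot2^D\log_2n\le L\le\bar L\le J$. Threads require no probabilistic argument.

**Claim 1.** *Any set $Y$ of at least $j/2$ points in a ball $B(x,r_j\delta)$ contains a thread.*

*Proof.* Put $s=a_D\delta$, and let $Q$ be a maximal $s$-separated subset of the ball. By (6), $|Q|\le4\cdot3^Dj\le8\cdot3^D|Y|$. The ball is connected, so joining points of $Q$ at distance at most $2s$ gives a connected graph. Take a spanning tree and attach each point of $Y$ to a nearest point of $Q$. The resulting tree has length at most $17\cdot3^Ds|Y|$.

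Traversing the tree twice and taking shortcuts orders $Y$ with total length at most $34\cdot3^Ds|Y|$. This ordering contains at least $|Y|/(2q)$ disjoint runs of $q$ points. One of them has length at most $68\cdot3^Dsq\le b_Dq\delta$. Since $A\le\rho$, it is a thread. ∎

Now consider two events.

(i) Every sample point $x$ with $f(x)\ge\lambda+3\varepsilon/4$ has at least $t_j$ sample points in $B(x,r_j\delta)$, for every scale $j$.

(ii) Every $p\in P$ with $f(p)\ge\lambda+3\varepsilon/4$ has a sample point in $B(p,r_L\delta/2)$.

For (i), condition on $x$. By (5), the other points contribute a binomial count with mean at least $j(1+\varepsilon/(2\lambda))$. For $j<J$, (2) bounds the failure probability by $e^{-L/8}$. For $j=J$, the mean is at least $J+\sqrt{J\bar L}$ by (4), and (2) gives $e^{-\bar L/16}$. In (ii) the mean count is at least $2^{-D}L$, so the ball is empty with probability at most $e^{-2^{-D}L}$. Each of these bounds is at most $n^{-50}$, so both events hold with the stated probability.

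Let $\Gamma^s$ be the closed $s$-neighborhood of $\Gamma$, and let $S=X_n\cap\Gamma^{2R}$. On $\Gamma^{3R}$ we have $f\ge\lambda+3\varepsilon/4$. Fix a scale $j$, put $r=r_j\delta\le R$, and let $U=\Gamma^{2R-2r}$. This set is path connected and contains $\Gamma$.

Each $z\in U$ lies in $Z$, so by (ii) there is a sample point $x_z$ with $\rho(z,x_z)\le\delta+r_L\delta/2\le r$. Then $B(x_z,r)\subseteq\Gamma^{2R}$. By (i) and Claim 1, $x_z$ is a $j$-core of $S$.

If $\rho(z,z')\le r$, then $x_z$ and $x_{z'}$ are equal or adjacent in $G_j(S,\delta)$. Since $U$ is path connected, all the $x_z$ lie in one component. Every $y\in S$ is within $2r$ of some $z\in U$, and hence within $3r$ of $x_z$. Thus $G_j(S,\delta)$ is connected for every $j$. ∎

### C. Separation

Cohesive sets of small types do occur by accident where the density is low. We show that they cannot be chained over any significant distance.

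**Proposition 4.** *With probability at least $1-n^{-4}$, all sample points $x,y$ with $u_X(x,y)\le\delta$ satisfy*

$$
m_f(x,y)\ge\min\{\lambda,f(x)\}-2\varepsilon .
$$

**Proof.** Only types with $2^q\le n$ can occur. We assign to each a *test scale*:

- $j=L$ if $d\ne D$;
- $j=K$ if $d=D$ and $K\le J$;
- $j=J$ if $d=D$ and $K>J$.

Types of the third kind are *large*, and $J$ is one of their scales because $L\le\bar L\le J$. All other types are *small*. Let $r_\tau$ be the radius at the test scale. A *$\tau$-core* is a core of the whole sample at that scale. A core of any subset is also a $\tau$-core.

We treat pairs as one more small type, with $q=2$ and $r_\tau=1$. Its cores are the points with another point at dissimilarity at most $\delta$.

For $d\ne D$ we have $r_\tau\le a_dc_dq\le q^3\le\log_2^3n$. Since $\delta\le hJ^{-1/D}$, it follows that $r_\tau\delta\le h$ for every type. Put $s_\tau=7r_\tau$. For small types, $7\le s_\tau\le4^q$.

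A *site* is a pair $(p,\tau)$ with $p\in P$, and its *ball* is $B(p,s_\tau\delta)$. The site is *active* if a $\tau$-core lies within $\delta$ of $p$. It is *false* if it is active and $f<\lambda-\varepsilon$ throughout its ball. Whether a site is false depends only on the sample points in its ball.

*Large types.* Condition on a sample point $x$ with $f(x)<\lambda-\varepsilon$. By (4) and (5), the number of other points at dissimilarity at most $R$ from $x$ has mean at most $J-\sqrt{J\bar L}$. For $x$ to be a core of any large type, this number must be at least $J-\frac12\sqrt{J\bar L}-1$. By (2), this has probability at most $e^{-\bar L/20}\le n^{-80}$. So, except with probability $n^{-79}$, no site of large type is false.

*Small types.* The bad events below are preserved when points are added. A Poisson variable of mean $n$ is at least $n$ with probability at least $1/2$. At the cost of a factor two, we may therefore replace the sample by a Poisson process of intensity $nf$.

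**Claim 2.** *A site of small type is false with probability at most $\pi_\tau:=e^{-cq/20}$.*

*Proof.* We may assume that $f<\lambda-\varepsilon$ on the site's ball $\mathcal B$. The expected number of points in $B(p,\delta)$ is at most $2a_D^{-D}\le e^{-c}$. This settles the pair type.

Suppose $d\ge D$. By the Mecke formula, it suffices to bound the probability that a point inserted in $B(p,\delta)$ is a core. This requires a Poisson count to reach $t_j-1$, and by (5) the mean of that count is at most $(r_\tau/a_D)^D$. There are two cases.

- If $d=D$, the mean is at most $K$, and $t_K-1\ge K+\frac13\sqrt{KL}$.
- If $d>D$, the mean is at most $a_d^dL^{1-1/d}\le L/20$, because $L\ge q_d$. Here $t_L=L/2$.

In both cases (2) gives the bound $e^{-L/20}\le e^{-cq/20}$.

Suppose $d<D$. An active site has a thread in $\mathcal B$, and its $\rho$-length is at most $\sigma q$, where $\sigma=2b_d\delta$. The indicator of this length condition is at most

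$$
e^q\prod_{i<q}e^{-\rho(y_i,y_{i+1})/\sigma}.
$$

For all $y$ and all $t>0$ we have $\mathrm{vol}(\mathcal B\cap B(y,t))\le2vt^D$. Hence

$$
n\lambda\int_{\mathcal B}e^{-\rho(y,z)/\sigma}\,d\mathrm{vol}(z)\le2n\lambda v\sigma^DD!\le\gamma:=2D!\Big(\frac{2b_{D-1}}{a_D}\Big)^D .
$$

Also $n\lambda\,\mathrm{vol}(\mathcal B)\le2(s_\tau/a_D)^D\le\gamma4^{qD}$. Integrating out $y_q,\dots,y_1$ in turn shows that the expected number of threads is at most $(e4^D\gamma)^q$. Since $2b_{D-1}/a_D=(24D3^c)^{-1}$, we have $e4^D\gamma\le3^{-c}$, which proves the claim. ∎

If $2^q>\sqrt J$, then $q\ge\frac\theta4\log_2n$ and so $\pi_\tau\le n^{-20}$. There are at most $Cn\log^2n$ sites. So, except with probability $n^{-10}$, every false site has $2^q\le\sqrt J$. Put $T=\lceil10\log n\rceil$. By (4), the ball of such a site has diameter at most

$$
14hJ^{-1/(2D)}\log_2^3n\le h/T. \tag{7}
$$

Call two sites adjacent if their balls meet, and consider an induced path of $T$ sites of small types $\tau_1,\dots,\tau_T$. The balls in odd positions are pairwise disjoint, and so are those in even positions. By independence within each group, all $T$ sites are false with probability at most

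$$
\min\Big\{\prod_{i\text{ odd}}\pi_{\tau_i},\prod_{i\text{ even}}\pi_{\tau_i}\Big\}\le\prod_i\pi_{\tau_i}^{1/2}.
$$

By (6), a site of type $\tau$ has at most $4(2s_\tau+2s_{\tau'}+1)^D\le4(s_\tau s_{\tau'})^D$ neighbors of type $\tau'$. At most $q$ types share a value of $q$. The expected number of induced paths of $T$ false sites is therefore at most

$$
|P|\Big(\sum_{\tau\text{ small}}4s_\tau^{2D}\pi_\tau^{1/2}\Big)^T\le|P|\Big(\sum_{q\ge2}4q\,16^{qD}e^{-cq/40}\Big)^T\le|P|e^{-T}\le Cn^{-9}.
$$

Shortest paths are induced. Together with (7), this shows that with probability at least $1-n^{-4}$,

$$
\text{the balls of any connected set of false sites have a union of diameter at most }h. \tag{8}
$$

*Conclusion.* Assume (8), and let $x\neq y$ satisfy $u_X(x,y)\le\delta$. The two points are joined by a chain of cohesive sets, each of which is connected at its test scale. An edge at that scale joins a $\tau$-core to a point at $\rho$-distance at most $6r_\tau\delta$. Both endpoints therefore lie in the ball of an active site. We obtain a sequence of active sites whose consecutive balls meet. The union $W$ of these balls is path connected and contains $x$ and $y$.

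If all these sites are false, then $\rho(x,y)\le h$ by (8), and $m_f(x,y)\ge f(x)-w(h)$. Otherwise, (8) places every point of $W$ within $h$ of the ball of an active site that is not false. That ball has radius at most $7h$ and contains a point where $f\ge\lambda-\varepsilon$. Hence $f\ge\lambda-\varepsilon-15w(h)\ge\lambda-2\varepsilon$ on $W$. ∎

### D. Merge distortion

**Proof of Theorem 2.** With probability at least $1-n^{-2}$, Propositions 3 and 4 hold at all levels. Fix sample points $x\ne y$, and put $\mu=m_f(x,y)$ and $\hat\mu=\min_{\mathcal C(x,y)}f$.

We first show that $\hat\mu\ge\mu-4\varepsilon$. We may assume $\mu>4\varepsilon$. Choose the level $\lambda\in[\mu-2\varepsilon,\mu-\varepsilon)$. Some path from $x$ to $y$ has $f\ge\lambda+\varepsilon$, so Proposition 3 gives $u_X(x,y)\le\delta(\lambda)$. Every $z\in\mathcal C(x,y)$ then has $u_X(x,z)\le\delta(\lambda)$. Proposition 4 yields

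$$
f(z)\ge m_f(x,z)\ge\lambda-2\varepsilon\ge\mu-4\varepsilon .
$$

We next show that $\hat\mu\le\mu+5\varepsilon$. Let $\lambda$ be the multiple of $\varepsilon$ in $(\mu+2\varepsilon,\mu+3\varepsilon]$. If $f(x)\le\lambda+\varepsilon$, we are done. Otherwise $\lambda$ is a level, and Proposition 4 forces $u_X(x,y)>\delta(\lambda)$.

Follow a geodesic from $x$ toward $y$ until the first point $p$ with $f(p)=\lambda+\varepsilon$. Such a point exists because $\mu<\lambda$. Proposition 3, applied to this segment, gives a sample point $z$ within $h$ of $p$ with $u_X(x,z)\le\delta(\lambda)$. So $z\in\mathcal C(x,y)$, and $\hat\mu\le f(z)\le\lambda+2\varepsilon\le\mu+5\varepsilon$. ∎

**Proof of Corollary 1.** The rate follows by taking $h=(\log n/n)^{1/(2\beta+D)}$. For general $f$, take $h=n^{-1/(2\beta_0+D)}$. Then $\varepsilon\to0$, and the Borel–Cantelli lemma gives $\Delta_n\to0$ almost surely.

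Let $E\ne E'$ be components of $\{f\ge\lambda_0\}$ with $\lambda_0>0$. Connected open sets are path connected, so $m_f\ge\lambda_0$ within $E$ and within $E'$.

For $x\in E$ and $y\in E'$ we have $m_f(x,y)<\lambda_0$. Otherwise, the components of $x$ in the sets $\{f\ge t\}$, $0<t<\lambda_0$, would be nested compact connected sets containing $y$. Their intersection would be a connected subset of $\{f\ge\lambda_0\}$ containing both points. By concatenating paths, $m_f$ takes a single value $\mu_0<\lambda_0$ on $E\times E'$.

For large $n$ there is a level $\lambda\in(\mu_0+2\varepsilon,\lambda_0-\varepsilon)$. At resolution $\delta(\lambda)$, Proposition 3 places each of $E\cap X_n$ and $E'\cap X_n$ within one cluster. Proposition 4 shows that these two clusters differ. ∎

### E. Optimality

Lower bounds for cluster trees appear in [9], [12]. We include the standard Fano argument in the form that matches Corollary 1, logarithm included.

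**Proposition 5.** *Let $\beta\in(0,1]$, and let $f_0$ be a compactly supported Lipschitz density on $\mathbb R^D$ that equals a constant $\lambda_0>0$ on a cube. Consider the densities with the same support whose $\beta$-Hölder constant exceeds that of $f_0$ by at most one. There is $c'>0$ such that, for large $n$, every hierarchical estimator has*

$$
\Delta_n\ge c'(\log n/n)^{\beta/(2\beta+D)}
$$

*with probability at least $1/2$ under one of these densities.*

**Proof.** Put $h=(\log n/n)^{1/(2\beta+D)}$ and $\eta=c'h^\beta$. Place $k\asymp h^{-D}$ disjoint balls $B(p_i,h)$ in the interior of the cube, numbered from left to right if $D=1$. Let $g$ be a Lipschitz function supported in the unit ball, with $\int g=0$ and $g\le-1$ on $B(0,1/4)$. For small $c'$, the densities

$$
f_i(x)=f_0(x)+\eta\, g\big((x-p_i)/h\big)
$$

belong to the class. The Kullback–Leibler divergence of $n$ draws from $f_i$ relative to $f_0$ is at most $Cn\eta^2h^D=Cc'^2\log n$.

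With probability tending to one, each $B(p_l,h/4)$ contains a sample point. Let $z_l$ be the first of them. Under $f_i$ we have $f_i(z_i)\le\lambda_0-\eta$. Also $m_{f_i}(z_l,z_{l'})\ge\lambda_0$ whenever $l,l'$ are both smaller or both larger than $i$. So $\Delta_n<\eta$ implies that $z_i\notin\mathcal C(z_l,z_{l'})$ for all such $l,l'$.

This exclusion property cannot hold for both $i$ and some $i'\ge i+2$. If it did, $\mathcal C(z_i,z_{i+1})$ and $\mathcal C(z_{i+1},z_{i'})$ would overlap without being nested. An output with $\Delta_n<\eta$ therefore identifies $i$ among the even indices. By Fano's inequality, the average probability of correct identification is at most

$$
\frac{Cc'^2\log n+\log2}{\log\lfloor k/2\rfloor},
$$

which is below $1/4$ for small $c'$. ∎

## VI. Conclusion

We constructed a polynomial-time method that satisfies the value axiom, injective transformation, excisiveness and linear scale preservation, and that recovers the density cluster tree in every dimension. For Hölder exponents in $[\beta_0,1]$, its rate is the best available to any estimator, including estimators that ignore the axioms and know the dimension and smoothness. Representability supplied the axioms, and the multiscale design of the representers replaced the tuning parameter. Bounded and ordinal methods cannot achieve this.

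The result concerns existence and rates. Our constants were chosen to shorten the proofs and are enormous, so that $\mathcal H^*$ coincides with single linkage on samples of any practical size. Finding representers with moderate constants is a natural next step. We also leave open whether one method can attain the exact rate for all $\beta\in(0,1]$ at once, and whether the axioms carry a statistical cost for densities smoother than Lipschitz.

## References

[1] G. Carlsson, F. Mémoli, A. Ribeiro and S. Segarra, "Excisive hierarchical clustering methods for network data," arXiv:1607.06339, 2016.

[2] J. Kleinberg, "An impossibility theorem for clustering," *NIPS*, 2002.

[3] G. Carlsson and F. Mémoli, "Characterization, stability and convergence of hierarchical clustering methods," *JMLR*, vol. 11, 2010.

[4] G. Carlsson and F. Mémoli, "Classifying clustering schemes," *Found. Comput. Math.*, vol. 13, 2013.

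[5] M. Ackerman and S. Ben-David, "A characterization of linkage-based hierarchical clustering," *JMLR*, vol. 17, 2016.

[6] V. Agdur, "A classification of overlapping clustering schemes for hypergraphs," arXiv:2404.03332, 2024.

[7] D. Kuroda, M. Dreveton, M. Grossglauser and P. Thiran, "Hierarchical clustering can jointly satisfy richness, consistency, and scale invariance," arXiv:2609.11173, 2026.

[8] J. A. Hartigan, "Consistency of single linkage for high-density clusters," *JASA*, vol. 76, 1981.

[9] K. Chaudhuri, S. Dasgupta, S. Kpotufe and U. von Luxburg, "Consistent procedures for cluster tree estimation and pruning," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[10] J. Eldridge, M. Belkin and Y. Wang, "Beyond Hartigan consistency: Merge distortion metric for hierarchical clustering," *COLT*, 2015.

[11] S. Balakrishnan, S. Narayanan, A. Rinaldo, A. Singh and L. Wasserman, "Cluster trees on manifolds," *NIPS*, 2013.

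[12] D. Wang, X. Lu and A. Rinaldo, "DBSCAN: Optimal rates for density-based cluster estimation," *JMLR*, vol. 20, 2019.

[13] A. Rolle and L. Scoccola, "Stable and consistent density-based clustering via multiparameter persistence," *JMLR*, vol. 25, 2024.

[14] H. Jiang, "Density level set estimation on manifolds with DBSCAN," *ICML*, 2017.

[15] D. Wishart, "Mode analysis," in *Numerical Taxonomy*, 1969; M. Ester, H.-P. Kriegel, J. Sander and X. Xu, "A density-based algorithm for discovering clusters in large spatial databases with noise," *KDD*, 1996.

[16] O. Lepski, "On a problem of adaptive estimation in Gaussian white noise," *Theory Probab. Appl.*, vol. 35, 1990; A. Goldenshluger and A. Nemirovski, "On spatially adaptive estimation of nonparametric regression," *Math. Methods Statist.*, vol. 6, 1997.

[17] L. Dümbgen and V. Spokoiny, "Multiscale testing of qualitative hypotheses," *Ann. Statist.*, vol. 29, 2001.

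[18] M. Penrose, *Random Geometric Graphs*, Oxford, 2003; G. Last and M. Penrose, *Lectures on the Poisson Process*, Cambridge, 2017.

[19] N. Alon, R. Yuster and U. Zwick, "Color-coding," *J. ACM*, vol. 42, 1995.
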